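\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xl}{\mathbf{X}_{\lambda}}
\newcommand{\Sl}{\mathbf{S}_{\lambda}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{A Short Proof of the Characterization of Maximal Solutions\\
in Sparse Analysis Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This note concerns the solution set of the analysis Lasso.
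  Barbara, Jourani and Vaiter proved that its relative interior consists
  exactly of the solutions of maximal $D$-support.
  We derive both directions of their theorem from one identity, which gives
  the value of the objective just beyond the end of a segment of solutions.
  The proof needs no polyhedral geometry, no optimality condition and no
  assumption on the operators.
\end{abstract}

\noindent\textbf{Key words.} Lasso, analysis sparsity, non-uniqueness,
maximal support, relative interior

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 52A20

\section{Introduction}

In a linear inverse problem, a signal $x_0 \in \RR^n$ is known only through
measurements
\[
  y = \Phi x_0 + w \in \RR^q ,
\]
where $\Phi$ is a $q \times n$ matrix and $w$ is an error term.
When these do not determine the signal, a common remedy is to favor sparse
vectors with an $\ell^1$ penalty, as the Lasso does~\cite{Tib96}.

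Sparse analysis regularization~\cite{EMR}, also called the generalized
Lasso~\cite{TT}, applies this penalty to the correlations $D^*x$ between the
signal and the columns of an $n \times p$ matrix $D$, the \emph{dictionary}.
For a parameter $\lambda > 0$, its solution set is
\begin{equation}\label{eq:p}
  \Xl = \Argmin_{x \in \RR^n} h(x), \qquad
  h(x) = \frac12 \|y - \Phi x\|_2^2 + \lambda \|D^* x\|_1 .
\end{equation}
Taking $D = \mathrm{Id}$ gives the Lasso, and taking finite differences for
$D^*$ gives the anisotropic total variation.
For exact measurements, one solves instead
\begin{equation}\label{eq:p0}
  \min_{x \in \RR^n} \|D^* x\|_1 \quad \text{subject to} \quad \Phi x = y .
\end{equation}

Problem~\eqref{eq:p} may have many solutions, and the support of $D^*x$ may
vary among them; see~\cite{Tib13,ZYC,AT} for conditions that rule this out.
Barbara, Jourani and Vaiter~\cite[Theorem~2]{BJV} showed, assuming
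$\Ker D^* \cap \Ker \Phi = \{0\}$, that this support is largest exactly on the
relative interior of $\Xl$.\footnote{For papers listed with an arXiv
identifier, numbers and descriptions of proofs refer to the arXiv version.}
Their proof rests on six preliminary statements: $\Phi x$ and $\|D^*x\|_1$ are
constant on $\Xl$, the signs of $D^*x$ are consistent, $\Xl$ is a polytope,
the maximal support is unique, a change of coordinates makes $D^*\Xl$
nonnegative, and a solution in $\Ker D^*$ is the only solution.
One inclusion is then obtained from the vertices of $\Xl$, and the other from
an explicit ball.

Dupuis and Vaiter~\cite[Theorem~2.16 and Proposition~2.17]{DV} later described
all the faces of the affine sections of $\{x : \|D^*x\|_1 \leq 1\}$.
This finer study yields the theorem without the assumption on the kernels.
A third route is to describe $\Xl$ by linear equations and inequalities, using
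the uniqueness of $\Phi x$ and an optimal subgradient as
in~\cite[Section~2.1]{Tib13} and~\cite[Section~2.2]{AT}, and then to invoke the
description of the relative interior of a polyhedron (see for
instance~\cite[Theorem~4.1]{MTAA} for a version in terms of supports).
All three routes start by identifying $\Xl$ as a specific polyhedron.
We show that this step can be skipped.

\section{Contributions}

Throughout, $\Phi$, $D$, $y$ and $\lambda > 0$ are arbitrary.
The \emph{$D$-support} of $x \in \RR^n$ is the set
\[
  I(x) = \supp(D^*x) = \{ i : (D^*x)_i \neq 0 \} ,
\]
and $\|D^*x\|_0$ is its cardinality.
We write $\aff C$ for the affine hull of a set $C$, and $\ri C$ for its
relative interior, that is, the interior of $C$ within $\aff C$.

\begin{definition}
  The set $\Sl$ of \emph{solutions of maximal $D$-support} is the set of
  maximizers of $\|D^*x\|_0$ over $x \in \Xl$.
\end{definition}

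Our contribution is a new proof of the following result.

\begin{theorem}[Barbara, Jourani and Vaiter]\label{thm:main}
  A solution of~\eqref{eq:p} has maximal $D$-support exactly when it lies in
  the relative interior of $\Xl$. More precisely,
  \[
    \Sl = \ri \Sl = \ri \Xl .
  \]
\end{theorem}

In Section~\ref{sec:line}, we follow a segment of solutions from $z$ to $x$
and compute the slope of $h$ just after $x$.
It is $2\lambda$ times the $\ell^1$ norm of $D^*z$ outside $I(x)$.
Thus the segment can be prolonged within $\Xl$ if and only if
$I(z) \subseteq I(x)$.
In Section~\ref{sec:max}, this equivalence gives both directions of the
theorem at once.
None of the six preliminary statements of~\cite{BJV} is used or reproved.
Section~\ref{sec:other}, which is not part of the proof, applies the same
argument to~\eqref{eq:p0} and to other losses.
We do not revisit the interior point method of~\cite[Section~5]{BJV}.

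The ingredients are classical.
Testing the relative interior by prolonging segments is a textbook
device~\cite[Theorem~6.4]{Roc}, also used in~\cite{DV,MTAA}.
Splitting the $\ell^1$ norm on and off the support is standard in sparse
recovery, and the stability of nonzero signs under small perturbations is used
in both~\cite{BJV} and~\cite{DV}.
The fact that an analytic function which is affine on a segment is affine on
the whole line was exploited in convex programming by
Rockafellar~\cite{RocF}.
What is new, to our knowledge, is to combine them into the
identity~\eqref{eq:key} and to read the whole theorem from it.

\section{The Solution Set along a Line}
\label{sec:line}

Since $h$ is convex, so is $\Xl$.
We recall two facts valid for every convex
set~\cite[Theorems~6.2 and~6.4]{Roc}, with their usual proofs for
completeness.

\begin{lemma}[Relative interior]\label{lem:ri}
  Let $C \subseteq \RR^n$ be nonempty and convex. Then,
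  \begin{enumerate}
  \item $\ri C$ is nonempty;
  \item a point $x \in C$ lies in $\ri C$ if and only if, for each $z \in C$,
    one has $x + t(x - z) \in C$ for all small enough $t > 0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  1. Choose an affine basis of $\aff C$ among the points of $C$.
  The simplex with these vertices lies in $C$ and is a neighborhood of its
  barycenter in $\aff C$.

  2. The condition is necessary because $x + t(x - z) \in \aff C$.
  Conversely, apply it to some $z \in \ri C$ to get $t > 0$ with
  $u = x + t(x - z) \in C$.
  The map $v \mapsto (u + tv)/(1 + t)$ is a homeomorphism of $\aff C$ which
  sends $C$ into $C$ and $z$ to $x$.
  Hence $x \in \ri C$.
\end{proof}

The next proposition is the only place where the form of $h$ matters.

\begin{proposition}[Cost of prolonging a segment]\label{prop:key}
  Let $x, z \in \Xl$. For all small enough $t > 0$,
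  \begin{equation}\label{eq:key}
    h\big(x + t(x - z)\big) = h(x) + 2ct,
    \quad \text{where} \quad
    c = \lambda \sum_{i \notin I(x)} |(D^*z)_i| .
  \end{equation}
\end{proposition}

\begin{proof}
  Put $x_t = x + t(x - z)$ and consider each term of $h(x_t)$.
  The quadratic term is a polynomial in $t$.
  If $i \in I(x)$, then $(D^*x_t)_i$ keeps its sign near $t = 0$, so
  $|(D^*x_t)_i|$ is affine in $t$ there.
  If $i \notin I(x)$, then $|(D^*x_t)_i| = |t|\,|(D^*z)_i|$.
  Hence there are a polynomial $P$ and $\varepsilon \in (0,1)$ such that
  \[
    h(x_t) = P(t) + c|t| \qquad \text{for } |t| \leq \varepsilon .
  \]
  For $t \in [-\varepsilon, 0]$, the point $x_t$ lies on the segment
  $[x,z] \subseteq \Xl$, so $h(x_t) = h(x)$, that is, $P(t) = h(x) + ct$.
  Two polynomials which agree on an interval are equal, so
  $P(t) = h(x) + ct$ for every $t$.
  For $t \in (0, \varepsilon]$, this gives $h(x_t) = h(x) + 2ct$.
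\end{proof}

\section{Largest support and proof of Theorem~\ref{thm:main}}
\label{sec:max}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We may assume that $\Xl \neq \emptyset$, as otherwise the three sets are
  empty.
  Let $I^+ = \bigcup_{z \in \Xl} I(z)$.
  For $x, z \in \Xl$, identity~\eqref{eq:key} shows that $x + t(x - z)$ is a
  solution for all small $t > 0$ if and only if $c = 0$, that is, if and only
  if $I(z) \subseteq I(x)$.
  By Lemma~\ref{lem:ri}, every $x \in \Xl$ therefore satisfies
  \[
    x \in \ri \Xl
    \iff I(z) \subseteq I(x) \text{ for all } z \in \Xl
    \iff I(x) = I^+ .
  \]
  Since $\ri \Xl$ is nonempty, some solution has $D$-support $I^+$.
  The $D$-support of every solution is a subset of $I^+$, so it has maximal
  cardinality exactly when it equals $I^+$.
  Thus $\Sl = \ri \Xl$.
  In particular, $\Sl$ is open in $\aff \Xl$, hence also in the subset
  $\aff \Sl$, which means that $\Sl = \ri \Sl$.
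\end{proof}

\section{Changing the Data Term}
\label{sec:other}

The argument never leaves the line through two solutions, and it uses the
polynomial $P$ only to extend an identity from an interval to that line.
It therefore also proves the following.

\begin{corollary}
  Let $f : \RR^n \to \RR$ be convex and real analytic, and let
  $A \subseteq \RR^n$ be an affine subspace.
  Theorem~\ref{thm:main} remains true when $\Xl$ is the set of minimizers of
  $h = f + \lambda \|D^* \cdot\|_1$ over $A$.
\end{corollary}

\begin{proof}
  The set $\Xl$ is still convex.
  In the proof of Proposition~\ref{prop:key}, the function $P$ is now
  $t \mapsto f(x_t)$ plus an affine function.
  It is analytic on $\RR$, so the equality $P(t) = h(x) + ct$ again extends
  from $[-\varepsilon,0]$ to $\RR$, and~\eqref{eq:key} holds.
  Since $x_t \in A$ for every $t$, the point $x_t$ is a solution if and only
  if $h(x_t) = h(x)$.
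  Section~\ref{sec:max} then applies unchanged.
\end{proof}

This covers the logistic loss, and also problem~\eqref{eq:p0}, for which
$f = 0$ and $A = \{x : \Phi x = y\}$.

We end with an example showing that analyticity cannot be replaced by
differentiability.
Let $n = p = 1$, $D = 1$, $\lambda = 1$, $A = \RR$ and $f(x) = H(x-2)$, where
$H$ is the Huber function: $H(u) = u^2/2$ for $|u| \leq 1$ and
$H(u) = |u| - 1/2$ otherwise.
One has $H(u) \geq -u - 1/2$, with equality exactly for $u \leq -1$.
Hence $f(x) + |x| \geq 3/2$, with equality exactly on $[0,1]$.
So $\Xl = [0,1]$, whereas $\Sl = (0,1]$.

\end{document}
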